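\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\inv}{^{-1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\drift}{\operatorname{drift}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\SN}{S^{(N)}}
\newcommand{\PN}{P^{(N)}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Elementary Error Analysis of the Dual Ensemble Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
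The dual ensemble Kalman filter uses the covariance of $N$ interacting particles
in $\R^d$, and its inverse, to approximate the Riccati equations of linear
quadratic control. The main theorem of Joshi, Chang, Taghvaei, Mehta and Meyn
asserts that both approximations have mean square error $O(1/N)$, uniformly in
time, for $N\ge d+1$. A short proof is given here, by applying It\^o's formula to
two explicit scalar functions. It uses neither derivatives of the Riccati flow
nor the theory of Riccati diffusions. The covariance bounds are obtained for every
$N\ge d+1$. The assertion about the inverse is false as stated. It is proved
above an explicit threshold on $N$ and disproved below that threshold.
\end{abstract}

\section{Introduction}

The subject of this paper is a simulation-based method for the optimal control of
the stochastic differential equation (SDE)
\begin{equation}\label{eq:dyn}
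\ud X_t=(AX_t+BU_t)\,\ud t+\sigma\,\ud W_t,\qquad 0\le t\le T,
\end{equation}
with state $X_t\in\R^d$, input $U_t\in\R^m$ and standard Brownian motion (B.M.)
$W$. The method is the dual ensemble Kalman filter (EnKF). It was introduced by
\citet{J22} for $\sigma=0$, and extended by \citet{J24} to the linear quadratic
Gaussian (LQG) and linear exponential quadratic Gaussian (LEQG) problems.

\paragraph{Algorithm analyzed in this paper.}
Starting at time $T$, one runs $N$ coupled copies of the model backward in time:
\begin{equation}\label{eq:enkf}
\ud Y^i_t=AY^i_t\,\ud t+B\,\ud\eta^i_t+\sigma\,\ud W^i_t
+\mathcal A_t(Y^i_t)\,\ud t,\qquad 1\le i\le N.
\end{equation}
The empirical covariance $\SN_t$ of the particles is inverted to give an
approximation $\PN_t$ to the solution of the differential Riccati equation (DRE).
The main theorem of \citet{J24} bounds the errors in $\SN_t$ and $\PN_t$. Its
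proof rests on the fluctuation theory of \citet{BD19}, together with a
second-order expansion of the Riccati flow.

\paragraph{Contributions:} A direct proof is given in two steps, and the range of
$N$ in the theorem is corrected.
\textbf{(i)} After a constant shift, the Riccati equation has no constant term.
The squared relative error of the shifted covariance is then a Lyapunov function,
and this gives all of the bounds for $\SN_t$.
\textbf{(ii)} The scalar $u\tp\SN_tu$ is compared with a squared Bessel process.
A Gaussian integral over $u$ then gives the bounds for $\PN_t$.
\textbf{(iii)} The number of particles needed in step (ii) is shown to be
necessary, except possibly for one borderline value of $N$. This last part is not
used in the proof of the bounds.

\section{Problem formulation}

\textbf{Notation:} The Euclidean, operator and Frobenius norms are written
$|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Set $\Sigma:=\sigma\sigma\tp$,
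$n:=N-1$ and $x_+:=\max(x,0)$. The letters $c,K$ stand for positive constants
that may change between lines. They depend on the model and on the exponents
under discussion. Outside Appendix~\ref{app:sharp}, they do not depend on $N$ or
on any time variable.

Let
$\mathcal J:=\frac12\int_0^T(|CX_t|^2+U_t\tp RU_t)\,\ud t+\frac12X_T\tp GX_T$.
The LQG objective is $\E[\mathcal J]$, and the LEQG objective is
$\theta\inv\log\E[e^{\theta\mathcal J}]$ with $\theta\ne0$. Dividing by $T$ and
letting $T\to\infty$ gives the average cost problems. The hypotheses are those of
\citet{J24}.

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable. The matrices $C\tp C$, $R$ and $G$ are positive
definite, and so is $BR\inv B\tp-\theta\Sigma$ in the LEQG case.
\end{assumption}

To treat all cases together, take $\gamma,\kappa$ from Table~\ref{tb:par} and put
\[
H:=\gamma C\tp C,\qquad \Gamma:=\gamma\inv BR\inv B\tp+\Sigma,\qquad
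D:=\Gamma-2\kappa\Sigma .
\]
Then $H\succ0$, $0\preceq D\preceq\Gamma$, and $(A,D^{1/2})$ is controllable.

\begin{table}[ht]
\centering
\caption{Parameters of the three problems.}\label{tb:par}
\vspace{0.5em}
\begin{tabular}{lccc}\toprule
Cost & $\gamma$ & $\kappa$ & $D$\\\midrule
LQG & $1$ & $1/2$ & $BR\inv B\tp$\\
LEQG, $\theta>0$ & $|\theta|$ & $1$ & $|\theta|\inv(BR\inv B\tp-\theta\Sigma)$\\
LEQG, $\theta<0$ & $|\theta|$ & $0$ & $|\theta|\inv(BR\inv B\tp-\theta\Sigma)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Riccati equation and its two equilibria}

The DRE is $-\dot P_t=A\tp P_t+P_tA+C\tp C-\gamma P_tDP_t$, with $P_T=G$. Define
$S_t:=(\gamma P_t)\inv$ and reverse time by setting $\Omega_s:=S_{T-s}$. Then
\begin{equation}\label{eq:ricc}
\dot\Omega_s=\Ricc(\Omega_s):=-A\Omega_s-\Omega_sA\tp-\Omega_sH\Omega_s+D,
\qquad\Omega_0=(\gamma G)\inv .
\end{equation}
One textbook fact about Riccati equations is needed
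(\citealp[Theorem~3.7]{KS72}; \citealp[Section~24]{Br70}):
\begin{quote}
If $(F,D^{1/2})$ is controllable and $H\succ0$, then
$\dot\Pi=F\Pi+\Pi F\tp-\Pi H\Pi+D$ has a unique positive definite equilibrium.
A solution with $\Pi_0\succ0$ exists for all positive times, stays positive
definite, and converges to this equilibrium.
\end{quote}
With $F=-A$ it gives $\Omega_s\to\bar S\succ0$. Hence $\Omega_s$ and
$\Omega_s\inv$ are bounded on $[0,\infty)$, and
$P_t\to\bar P:=(\gamma\bar S)\inv$ as $T\to\infty$. With $F=A$ it gives a matrix
$Q$ such that
\begin{equation}\label{eq:Q}
Q\succ0,\qquad \Ricc(-Q)=AQ+QA\tp-QHQ+D=0 .
\end{equation}

\section{Interacting particle algorithm}

\subsection{Dual EnKF and its error bounds}

Let $\bar Y_t$ be the average of the particles, and set
\[
\SN_t:=\frac1n\sum_{i=1}^N(Y^i_t-\bar Y_t)(Y^i_t-\bar Y_t)\tp,\qquad
\PN_t:=(\gamma\SN_t)\inv .
\]
The system \eqref{eq:enkf} is specified as follows, with all sources of
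randomness independent.

\textbf{(i) Terminal condition:} $Y^i_T\sim\mathcal N(0,S_T)$.

\textbf{(ii) Noise:} $W^i$ is a standard B.M., and $\eta^i$ is a B.M. with
covariance $(\gamma R)\inv$.

\textbf{(iii) Interaction:}
$\mathcal A_t(z):=\frac12\SN_tH(z+\bar Y_t)+\kappa\Sigma(\SN_t)\inv(z-\bar Y_t)$.

\begin{remark}[Misprints]
Equations (6) and (7) of \citet{J24} have $\sqrt{|\theta|}$ in place of
$|\theta|$ in (ii), $\operatorname{sgn}\theta$ in place of $\kappa$ for LEQG, and
$\bar Y_T$ in place of the first $\bar Y_t$. The version above is the one that
gives the mean-field covariance equations of their Appendix~A.
\end{remark}

\begin{remark}[Lifetime]\label{rmk:life}
If $\kappa\Sigma\ne0$, the interaction is undefined once $\SN_t$ is singular.
Let $\zeta\in(0,\infty]$ be the lifetime of the system, measured backward from
$T$. An expectation at time $t$ is understood to be restricted to the event
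$\{T-t<\zeta\}$. This convention has no effect when the system is globally
defined, as \citet{J24} implicitly suppose. Lemma~\ref{lem:life} gives conditions
under which it is.
\end{remark}

The number of particles needed for the inverse depends on
\[
\rho:=\max\{r\ge0:\ r\Gamma\preceq D\}\in[0,1].
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $N\ge d+1$. There are constants
$C_1,\dots,C_5$ and $\lambda>0$, depending only on the model, with the following
properties.

\emph{(a)} For $0\le t\le T$,
\begin{subequations}\label{eq:S}
\begin{align}
\E\|\SN_t-S_t\|_F^2&\le\frac{C_1}N,\label{eq:Sa}\\
\E\|\SN_t-\bar S\|_F^2&\le\frac{C_2}N
+C_3e^{-2\lambda(T-t)}\,\E\|\SN_T-\bar S\|_F^2.\label{eq:Sb}
\end{align}
\end{subequations}
In particular, $\limsup_{T\to\infty}\E\|\SN_t-\bar S\|_F^2\le C_2/N$ for fixed $t$.

\emph{(b)} If $\rho(N-1)>d+3$, then almost surely $\zeta=\infty$ and $\SN_t$ is
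always invertible, and
\begin{equation}\label{eq:P}
\sup_{0\le t\le T}\E\|\PN_t-P_t\|_F^2\le\frac{C_4}N,\qquad
\limsup_{T\to\infty}\E\|\PN_t-\bar P\|_F^2\le\frac{C_5}N\quad\text{for fixed }t.
\end{equation}

\emph{(c)} If $\rho(N-1)<d+3$, or if $N\le d+4$, then
$\sup_{0\le t\le T}\E\|\PN_t-P_t\|_F^2=\infty$ for every $T>0$.
\end{theorem}

\begin{proof}
Parts (a) and (b) are proved in Appendices~\ref{app:S} and~\ref{app:P}, from the
covariance equation derived in Appendix~\ref{app:theory}. Part (c) is proved in
Appendix~\ref{app:sharp}.
\end{proof}

\citet{J24} state both \eqref{eq:S} and \eqref{eq:P} for all $N\ge d+1$. For
\eqref{eq:P} this cannot be proved. For example, if $d=1$ and $N=2$, then $\PN_T$
is a multiple of $1/\chi^2_1$ and has infinite mean. The corrected condition
reads as follows.
\begin{itemize}
\item If $\sigma=0$ or $\theta<0$, then $\rho=1$, and \eqref{eq:P} holds exactly
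when $N\ge d+5$.
\item For every LEQG problem $D\succ0$, so $\rho>0$.
\item For LQG, $\rho>0$ exactly when the range of $\sigma$ lies in the range of
$B$. Otherwise the first bound in \eqref{eq:P} fails for every $N$.
\end{itemize}
One case is not decided here, namely \eqref{eq:P} when $\rho<1$ and
$\rho(N-1)=d+3$. This concerns at most one value of $N$ for a given model.

The proof gives $\lambda=\frac12\lambda_{\min}(H)\lambda_{\min}(Q)$. Any decay
rate of the DRE may be used instead. Indeed, suppose that
$\|S_t-\bar S\|_F\le Ke^{-\lambda(T-t)}\|S_T-\bar S\|_F$. Since $\E\SN_T=S_T$,
Jensen's inequality gives $\|S_T-\bar S\|_F^2\le\E\|\SN_T-\bar S\|_F^2$, and
\eqref{eq:Sb} follows from \eqref{eq:Sa} by the triangle inequality.

\subsection{Comparison of the proof to related works}

The closest work is \citet[Theorem~2.3 and (2.10)]{BD19}, where time-uniform
fluctuation bounds are proved for a Riccati diffusion and its inverse. The
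stochastic flow is expanded to second order about the deterministic flow. The
terms are then controlled by moment bounds, which are proved separately, and by
decay estimates for the Riccati semigroup \citep[see][]{BD18}. In the present
notation, their model with constant noise matrix has $\Gamma=D$. Their inverse
bound also needs $D\succ0$, and $N$ large in terms of the condition number of
$D$. Neither $\Gamma=D$ nor $D\succ0$ follows from Assumption~\ref{ass}.

\citet{J22} and \citet[Appendix~C.2]{J24} use the same expansion. The latter
take the decay of the first two derivatives of the flow as an additional
assumption. The recent discrete-time analysis of \citet{DNR26} is also built on
derivatives of the flow and a Floquet-type formula.

In this paper, the matrix identity \eqref{eq:Z} takes the place of the expansion,
the derivative estimates and the separate moment bounds. The inverse is treated
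through a scalar process, so no equation for the inverse matrix is needed.

Several ingredients are borrowed. The negative definite equilibrium $-Q$ was
studied by \citet{BR72}, and it underlies the semigroup bounds of \citet{BD18}.
Subtracting an equilibrium is a classical way to solve a Riccati equation
\citep{AM71}. The Lyapunov function below is the squared length of the error in
the affine-invariant metric, at a shifted base point. Contraction of Riccati
equations in that metric is known from \citet{Bo93} and \citet{BS12}. The use of
$\log\det$ and of squared Bessel processes is standard for Wishart processes
\citep{Bru91,MPS11}. Bounds on a smallest eigenvalue are obtained by averaging
scalar Laplace transforms in \citet{Ol16} and \citet{Mo22}.
Appendix~\ref{app:sharp} tests the generator on the determinant near the boundary
of the cone, as in \citet{CFMT11}, and ends with a blow-up argument in the manner
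of \citet{Ka63}.

\appendix

\section{Theory}\label{app:theory}

\subsection{Equation for the covariance}

Put $\Lambda_s:=\SN_{T-s}$ and $e^i_s:=Y^i_{T-s}-\bar Y_{T-s}$. In the variable
$s$, neither the initial law nor the dynamics depends on $T$, so $s$ is allowed
to range over $[0,\infty)$. By \eqref{eq:enkf},
\[
\ud e^i=-\big(A+\tfrac12\Lambda H+\kappa\Sigma\Lambda\inv\big)e^i\,\ud s
+\ud\beta^i-\ud\bar\beta ,
\]
where the $\beta^i$ are independent B.M. with covariance $\Gamma$, and
$\bar\beta$ is their average. Note that $\sum_ie^i=0$, and that
$\beta^i-\bar\beta$ has covariance $\frac nN\Gamma$. It\^o's product rule applied
to $\Lambda=\frac1n\sum_ie^i(e^i)\tp$ therefore gives
\begin{equation}\label{eq:sde}
\ud\Lambda=\Ricc(\Lambda)\,\ud s+\ud M,\qquad
\ud M:=\frac1n\sum_i\big(e^i(\ud\beta^i)\tp+\ud\beta^i(e^i)\tp\big).
\end{equation}
For symmetric $U$ one has $\Tr(U\ud M)=\frac2n\sum_i(e^i)\tp U\,\ud\beta^i$. Hence,
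for symmetric $U_1,U_2$,
\begin{equation}\label{eq:qv}
\Tr(U_1\ud M)\,\Tr(U_2\ud M)=\frac4n\Tr(U_1\Gamma U_2\Lambda)\,\ud s .
\end{equation}
The coefficient of $\ud s$ in the differential of a process is called its drift.
The drift of $f(\Lambda_s)$ is written $\gen f(\Lambda_s)$.

As a Gaussian sample covariance, $\Lambda_0$ has the law of
$\frac1n\sum_{j=1}^nz_jz_j\tp$ with independent $z_j\sim\mathcal N(0,\Omega_0)$.
It is positive definite almost surely, since $n\ge d$. Expanding an even power of
a sum of independent centered terms gives
\begin{equation}\label{eq:init}
\E\|\Lambda_0-\Omega_0\|_F^{2k}\le Kn^{-k},\qquad k=1,2,\dots
\end{equation}

\subsection{Lifetime of the particle system}

Let $\tau_j$ be the first time that $\|\Lambda_s\|+\|\Lambda_s\inv\|\ge j$, with
the second term omitted if $\kappa\Sigma=0$. Before $\tau_j$ the coefficients of
\eqref{eq:enkf} are smooth, the $e^i$ are bounded, and the mean solves a linear
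SDE with bounded coefficients. The particle system thus has a unique solution up
to $\zeta:=\lim_j\tau_j$.

\begin{lemma}\label{lem:life}
If $\kappa\Sigma=0$, then $\zeta=\infty$ almost surely. If $\rho n\ge d+1$, then
almost surely $\zeta=\infty$ and $\Lambda_s\succ0$ for all $s$.
\end{lemma}

\begin{proof}
By \eqref{eq:sde}, with $\langle x,y\rangle:=x\tp\Lambda\inv y$,
\[
\Tr\big((\Lambda\inv\ud M)^2\big)
=\frac2{n^2}\sum_i\big(\langle e^i,\ud\beta^i\rangle^2
+\langle e^i,e^i\rangle\langle\ud\beta^i,\ud\beta^i\rangle\big)
=\frac{2(1+d)}n\Tr(\Gamma\Lambda\inv)\,\ud s .
\]
It\^o's formula gives
\begin{equation}\label{eq:logdet}
\gen\log\det\Lambda=-\Tr(2A+H\Lambda)
+\Tr\big((D-\tfrac{d+1}n\Gamma)\Lambda\inv\big).
\end{equation}
Take $\phi:=\Tr\Lambda$ for the first claim, and $\phi:=\Tr\Lambda-\log\det\Lambda$
for the second, where the last term of \eqref{eq:logdet} is nonnegative. In both
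cases $\phi\ge0$ and $\gen\phi\le K$, because $-\Tr(\Lambda H\Lambda)$ dominates
the terms linear in $\Lambda$. By optional stopping, the probability given
$\Lambda_0$ that $\phi$ reaches a level $x$ by time $s$ is at most
$(\phi(\Lambda_0)+Ks)/x$. So $\phi$ stays bounded on bounded time intervals. This
bounds $\Lambda$, and in the second case also $\Lambda\inv$.
\end{proof}

\section{Error analysis}

\subsection{Obtaining the covariance bounds \eqref{eq:S}}\label{app:S}

Set $\lambda:=\frac12\lambda_{\min}(H)\lambda_{\min}(Q)$. In the next proposition,
$\Omega$ may be either the solution of \eqref{eq:ricc} or the constant solution
$\bar S$.

\begin{proposition}\label{prop:S}
For all $N\ge d+1$, $s\ge0$ and integers $k\ge1$,
\[
\E\|\Lambda_s-\Omega_s\|_F^{2k}
\le Kn^{-k}+Ke^{-2k\lambda s}\,\E\|\Lambda_0-\Omega_0\|_F^{2k}.
\]
\end{proposition}

\begin{proof}
Write $\hat\Lambda:=\Lambda+Q$, $\hat\Omega:=\Omega+Q$ and $\hat A:=A-QH$. Define
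\[
Z:=\hat\Omega\inv\hat\Lambda-I,\qquad
V:=\Tr(Z^2)=\|\hat\Omega^{-1/2}(\Lambda-\Omega)\hat\Omega^{-1/2}\|_F^2 .
\]
Since $Q\preceq\hat\Omega\preceq KI$, one has
$cV\le\|\Lambda-\Omega\|_F^2\le KV$. By \eqref{eq:Q}, the shift removes the
constant term of the Riccati equation:
\[
\Ricc(\Lambda)=-\hat A\hat\Lambda-\hat\Lambda\hat A\tp-\hat\Lambda H\hat\Lambda,
\qquad
\frac{\ud}{\ud s}\hat\Omega\inv=\hat\Omega\inv\hat A+\hat A\tp\hat\Omega\inv+H .
\]
The product rule then gives
\begin{equation}\label{eq:Z}
\ud Z=\big(\hat A\tp Z-Z\hat A\tp-ZH\hat\Lambda\big)\,\ud s+\hat\Omega\inv\ud M .
\end{equation}
The commutator does not contribute to $2\Tr(Z\,\ud Z)$. Also
$\hat\Lambda Z=Z\tp\hat\Lambda$ and $\hat\Lambda\succeq Q$. So the $\ud s$ term of
$2\Tr(Z\,\ud Z)$ is
\[
-2\Tr(H\hat\Lambda Z^2)=-2\Tr(HZ\tp\hat\Lambda Z)
\le-4\lambda\|Z\|_F^2\le-4\lambda V .
\]
By \eqref{eq:qv}, the It\^o correction in $\ud V$ is at most $K\|\Lambda\|/n$, and
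the quadratic variation of $V$ grows at rate at most $KV\|\Lambda\|/n$. Since
$\|\Lambda\|\le K(1+\sqrt V)$, It\^o's formula and Young's inequality give
\[
\drift(V^k)\le-4k\lambda V^k+\frac KnV^{k-1}(1+\sqrt V)
\le-2k\lambda V^k+Kn^{-k}.
\]
Stopping the nonnegative process $e^{2k\lambda s}V_s^k$ at $\tau_j$ yields
\[
e^{2k\lambda s}\,\E[V_s^k;\,s<\tau_j]\le\E V_0^k+Kn^{-k}e^{2k\lambda s}.
\]
Now let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Take $k=1$ and use $n\ge N/2$. The choice $\Omega\equiv\bar S$ gives
\eqref{eq:Sb}. The choice $\Omega_s=S_{T-s}$, together with \eqref{eq:init}, gives
\eqref{eq:Sa}.
\end{proof}

The argument does not use invertibility of $\Lambda$. It therefore also covers
any continuation beyond $\zeta$ that satisfies \eqref{eq:sde}. From now on
$\Omega$ is the solution of \eqref{eq:ricc}. Proposition~\ref{prop:S} and
\eqref{eq:init} give, for every $k$,
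\begin{equation}\label{eq:mom}
\sup_{s\ge0}\E\|\Lambda_s-\Omega_s\|_F^{2k}\le Kn^{-k},\qquad
\sup_{s\ge0}\E\|\Lambda_s\|^k\le K .
\end{equation}

\subsection{Obtaining the inverse bounds \eqref{eq:P}}\label{app:P}

Suppose that $\rho n>d+3$, so that Lemma~\ref{lem:life} applies. Let $\nu$ be the
smallest integer multiple of $\rho$ that exceeds $d+3$. It depends only on the
model, and
\[
d+3<\nu\le n,\qquad \tfrac\nu n\,\Gamma\preceq D .
\]
The controllability Gramian below is positive definite for $h>0$. Its determinant
is analytic in $h$, so it vanishes to some finite order $\ell$ at $h=0$. Its
eigenvalues are bounded above for $h\le1$. Consequently,
\begin{equation}\label{eq:gram}
\int_0^he^{-Ar}De^{-A\tp r}\,\ud r\succeq ch^\ell I,\qquad 0<h\le1 .
\end{equation}

\begin{proposition}\label{prop:lap}
For each $a\in(0,\nu)$, one has $\E\,e^{-u\tp\Lambda_su}\le K(1+|u|)^{-a}$ for all
$u\in\R^d$ and $s\ge0$.
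\end{proposition}

\begin{proof}
It is enough to consider $|u|\ge1$. Fix $s$ and a number $L\ge1+\|A\|$. The
constants below do not depend on $u$ or $L$. For $0\le r\le s$ put
\[
u_r:=e^{-(A\tp+LI)(s-r)}u,\qquad y_r:=u_r\tp\Lambda_ru_r,\qquad
b_r:=u_r\tp Du_r,\qquad g_r:=\frac\nu2+\int_r^sb_{r'}\,\ud r' .
\]
By \eqref{eq:sde} and the inequality
$\Lambda H\Lambda\preceq\|H\|\|\Lambda\|\,\Lambda$,
\[
\drift(y)=b+2Ly-u_r\tp\Lambda H\Lambda u_r
\ge b-\big(\|H\|\|\Lambda\|-2L\big)_+\,y .
\]
By \eqref{eq:qv}, the quadratic variation of $y$ grows at rate
$\frac4n\,y\,u_r\tp\Gamma u_r\le\frac4\nu\,yb$.

Apply It\^o's formula to $\Psi:=g^{-\nu/2}\exp(-\nu y/(2g))$, which has the form of
a heat kernel in dimension $\nu$. The second-order term is offset by part of the
time derivative:
\[
\drift(\Psi)\le\frac{\nu\Psi}{2g}\Big(b-\frac{yb}g-\drift(y)+\frac{yb}g\Big)
\le\big(\|H\|\|\Lambda\|-2L\big)_+\,y .
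\]
The last step uses $g\ge\nu/2>1$, and hence $\Psi\le1$. Now
$(x-2L)_+\le x^{k+1}L^{-k}$ for $x\ge0$, and $|u_r|\le e^{-(s-r)}|u|$. Integrate
over $[0,s]$, using localization, the boundedness of $\Psi$, and \eqref{eq:mom}.
For every $k$ this gives
\begin{equation}\label{eq:duh}
(\nu/2)^{-\nu/2}\,\E\,e^{-u\tp\Lambda_su}=\E\Psi_s\le\E\Psi_0+K|u|^2L^{-k}.
\end{equation}

It remains to bound $\E\Psi_0$. The variable $y_0$ has the law of $q\chi^2_n/n$,
where $q:=u_0\tp\Omega_0u_0$. Since $\nu\le n$, Bernoulli's inequality gives
\[
\E\Psi_0=g_0^{-\nu/2}\Big(1+\frac{\nu q}{ng_0}\Big)^{-n/2}\le(g_0+q)^{-\nu/2}.
\]
If $s\ge1/L$, then $g_0\ge cL^{-\ell}|u|^2$, by \eqref{eq:gram} with $h=1/L$.
If $s<1/L$, then $|u_0|\ge e^{-2}|u|$, and so $q\ge c|u|^2$. In both cases
\eqref{eq:duh} becomes
\[
\E\,e^{-u\tp\Lambda_su}\le KL^{\ell\nu/2}|u|^{-\nu}+K|u|^2L^{-k}.
\]
Take $L=(1+\|A\|)|u|^\varepsilon$ with $\varepsilon=2(\nu-a)/(\ell\nu)$, and then
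$k\ge(a+2)/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Let $x_1\le\dots\le x_d$ be the eigenvalues of $\Lambda=\Lambda_s$. Integration in
an eigenbasis gives
\[
\int_{\R^d}|u|^3e^{-u\tp\Lambda u}\,\ud u
\ge\int_{\R}|w|^3e^{-x_1w^2}\,\ud w\;\prod_{j=2}^d\sqrt{\frac\pi{x_j}}
\ge\|\Lambda\inv\|^2\,\|\Lambda\|^{-(d-1)/2}.
\]
Put $\Xi:=\|\Lambda-\Omega\|_F^2\,\|\Lambda\|^{(d-1)/2}$. By \eqref{eq:mom},
$(\E\,\Xi^k)^{1/k}\le K/n$ for every $k$. Choose $a<\nu$ and $p>1$ with $a/p>d+3$.
Recall that $\Lambda\inv-\Omega\inv=\Lambda\inv(\Omega-\Lambda)\Omega\inv$ and that
$\Omega\inv$ is bounded. H\"older's inequality and Proposition~\ref{prop:lap} then
give
\[
\E\|\Lambda\inv-\Omega\inv\|_F^2
\le K\int_{\R^d}|u|^3\,\E\big[\Xi\,e^{-u\tp\Lambda u}\big]\,\ud u
\le\frac Kn\int_{\R^d}\frac{|u|^3\,\ud u}{(1+|u|)^{a/p}}\le\frac Kn .
\]
This is the first bound in \eqref{eq:P}. The second follows because
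$P_t\to\bar P$ as $T\to\infty$.
\end{proof}

\section{Necessity of the condition on $N$}\label{app:sharp}

This appendix proves Theorem~\ref{thm}(c). Here $N$ is fixed, and constants may
depend on it. Two facts about the Wishart law are used
\citep[Theorems~3.2.1 and~3.2.12]{Mu82}. For $n\ge d$, the matrix $\Lambda_0$ has
a positive density on the positive definite cone, and $1/(\Lambda_0\inv)_{11}$ is
a multiple of a $\chi^2_{n-d+1}$ variable.

\paragraph{The case $N\le d+4$.} The reciprocal of a $\chi^2_j$ variable is not
square integrable when $j\le4$. Hence $\E\|\PN_T\|_F^2=\infty$.

\paragraph{The case $\rho n<d+3$.} By the first case one may assume $\rho<1$, so
that $\kappa\Sigma\ne0$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\sup_{0\le s\le T}\E\big[\|\Lambda_s\inv\|^2;\,s<\zeta\big]<\infty .
\end{equation}
Put $J:=\frac{d+3}n\Gamma-D$ and $\delta:=\det\Lambda$. Write $[f_1,f_2]$ for the
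covariation rate of $f_1(\Lambda)$ and $f_2(\Lambda)$. By \eqref{eq:qv} and
\eqref{eq:logdet},
\[
[f_1,\log\delta]=\tfrac4n\Tr(\Gamma\,\nabla f_1),\qquad
\gen\delta\inv=\delta\inv\Tr(2A+H\Lambda)+\delta^{-2}\Tr(J\adj\Lambda),
\]
where $\adj$ denotes the adjugate.

Since $\rho n<d+3$, there is a unit vector $v$ with $v\tp Jv>0$. The matrix
$\Lambda_*:=I-vv\tp$ has adjugate $vv\tp$. So there is a smooth, compactly
supported function $\omega$ on the symmetric matrices, with $0\le\omega\le1$ and
$\omega(\Lambda_*)=1$, such that $\Tr(J\adj\Lambda)\ge c$ on its support. At
positive definite points of this support,
$c\le\delta\inv\le K\|\Lambda\inv\|$. The function $f:=\omega^4/\delta$ on the
positive definite cone is unbounded near $\Lambda_*$, and it satisfies
\begin{equation}\label{eq:sub}
\gen f=\omega^4\gen\delta\inv+\delta\inv\big(\gen\omega^4-[\omega^4,\log\delta]\big)
\ge c\,\omega^4\delta^{-2}-K\omega^2\delta\inv\ge cf^2-K .
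\end{equation}

For any $x>0$, the event $\{f(\Lambda_0)>x\}$ has positive probability. Let $\E'$
be expectation conditional on it, and set $\mu(s):=\E'[f(\Lambda_s);\,s<\zeta]$.
Then
\begin{equation}\label{eq:dynkin}
\mu(s)=\mu(0)+\int_0^s\E'[\gen f(\Lambda_r);\,r<\zeta]\,\ud r,\qquad0\le s\le T,
\end{equation}
and all terms are finite. To see this, take a smooth function $\psi$ that equals
$0$ on $[0,1]$ and $1$ on $[2,\infty)$. The function
$f_\varepsilon:=f\,\psi(\delta/\varepsilon)$ has compact support in the open cone,
so It\^o's formula gives \eqref{eq:dynkin} with $f_\varepsilon$ in place of $f$.
The first two derivatives of $\psi(\delta/\varepsilon)/\delta$ with respect to
$\log\delta$ are $O(\delta\inv)$, uniformly in $\varepsilon$. On the support of
$\omega$, both $\gen\log\delta$ and $[\log\delta,\log\delta]$ are $O(\delta\inv)$.
Hence $|f_\varepsilon|+|\gen f_\varepsilon|\le K\|\Lambda\inv\|^2$. By
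\eqref{eq:contra} and dominated convergence, \eqref{eq:dynkin} follows as
$\varepsilon\to0$.

Finally, \eqref{eq:sub}, \eqref{eq:dynkin} and Jensen's inequality give
$\dot\mu\ge c\mu^2-K$ almost everywhere. Here $\mu(0)>x$, and $c,K$ do not depend
on $x$. If $cx^2\ge2K$, then $\mu$ is increasing and $\dot\mu\ge c\mu^2/2$, so
$\mu$ blows up by time $2/(cx)$. For large $x$ this time is less than $T$, which
is a contradiction. \qed

\end{document}
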